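# A Short Proof of the Statistical Guarantee of Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singular statistical models, gradient descent with a fixed step size needs polynomially many iterations in the sample size to reach its final statistical radius. Ren, Zhuo, Sanghavi and Ho showed that, for homogeneous population losses, logarithmically many iterations suffice once the step is divided by the largest eigenvalue of the sample Hessian. Their argument analyzes a population version of the algorithm, compares it with the sample version, and then appeals to a general theory of unstable operators. We prove their theorem directly from one observation. Outside the statistical radius, the normalizing eigenvalue and the spectrum of a suitably averaged sample Hessian lie in a common interval whose endpoints have bounded ratio, so every step contracts. The proof uses only the fundamental theorem of calculus and the eigenvalue formula for the norm of a symmetric matrix. It also permits larger steps and weaker hypotheses, and it applies unchanged when the largest eigenvalue is replaced by the normalized trace.

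## 1 Introduction

A standard way to estimate the true parameter $\theta^*$ of a parametric model from $n$ independent observations is to run gradient descent (GD) on a *sample loss*,
$$\min_{\theta\in\mathbb R^d} f_n(\theta).$$
The speed of this procedure depends on the curvature near $\theta^*$ of the *population loss*
$$f(\theta):=\mathbb E[f_n(\theta)].$$
If $\nabla^2f(\theta^*)$ is positive definite, GD with a fixed step size attains its statistical accuracy in $\mathcal O(\log n)$ iterations. In *singular* models this Hessian is degenerate, and the number of iterations becomes polynomial in $n$ [3, 4].

Ren, Zhuo, Sanghavi and Ho [1] recovered the logarithmic count with *normalized gradient descent* (NormGD), which divides the step by $\lambda_{\max}(\nabla^2f_n(\theta))$. Suppose that, at distance $R$ from $\theta^*$, all eigenvalues of $\nabla^2f$ have order $R^\alpha$ and the Hessian noise has order at most $R^\gamma\varepsilon$. Their main theorem says that NormGD comes within $\mathcal O(\varepsilon^{1/(\alpha-\gamma)})$ of $\theta^*$ in $\mathcal O(\log(1/\varepsilon))$ iterations.

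**Contribution.** We give a short, self-contained proof of this theorem.

1. **General theory:** Lemma 1 shows that the sample update itself contracts towards $\theta^*$ outside the statistical radius. Iterating it gives Theorem 1, which contains [1, Theorem 1] and has explicit constants. The proof needs no population operator, no function values and no concentration bound for gradients. It relaxes the condition $\alpha\ge\gamma+1$ to $\alpha>\gamma$, removes the sample size condition and enlarges the range of step sizes. It also covers normalization by the trace, which [1] proposed as future work.

2. **Examples:** For the singular generalized linear model and Gaussian mixture model studied in [1], the theorem allows the explicit step sizes $1/2$ and $1/4$, with a normalizer that costs $\mathcal O(nd)$ operations.

**Related works.** The algorithm, the assumptions and the rate are due to Ren et al. [1]. Their proof follows the population-to-sample method of Balakrishnan et al. [4] and Ho et al. [3], and we know of no simpler earlier proof. A conference version of [1] appeared as [2]. Our numbering and comparisons refer to [1], and we have not examined the proofs in [2]. Logarithmic iteration counts are also known for Polyak steps [8] and exponentially increasing steps [9]. For deterministic losses with fourth-order growth, Davis et al. [10] proved nearly linear convergence of a different adaptive method, and Davis and Drusvyatskiy [11] shortened that analysis in the convex case.

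Our main tool is classical. Writing the gradient as an averaged Hessian times the error is a textbook way to analyze GD for strongly convex losses; see Polyak [5, Section 1.4], Chi et al. [6, Lemma 1] and, for statistical applications, Ma et al. [7]. That analysis assumes positive curvature on the whole segment from the iterate to the target. Here the sample Hessian can have negative eigenvalues near $\theta^*$. Our observation is that its average over the segment is nevertheless positive definite, and has the same scale as the NormGD normalizer.

**Organization.** Section 2 states the results and compares the two arguments. Section 3 treats the examples, and Section 4 concludes. Appendix A handles strongly convex population losses. Appendix B contains the entire proof of the main theorem and depends only on the definitions in Section 2.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\mathbb B(\theta^*,R)$ for the closed ball of radius $R$ about $\theta^*$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Both losses are twice continuously differentiable.

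## 2 General Theory of Normalized Gradient Descent

Given a step size $\eta>0$, the NormGD iterates are $\theta_n^{t+1}=F_n(\theta_n^t)$, where
$$F_n(\theta):=\theta-\frac{\eta}{\lambda_n(\theta)}\nabla f_n(\theta),\qquad \lambda_n(\theta):=\lambda_{\max}(\nabla^2f_n(\theta)).$$
We work under the two assumptions of [1].

**(W.1)** (Homogeneity) There are constants $\alpha>0$, $r>0$ and $0<c_1\le c_2$ such that, for every $\theta\in\mathbb B(\theta^*,r)$,
$$c_1\|\theta-\theta^*\|^\alpha I\preceq\nabla^2f(\theta)\preceq c_2\|\theta-\theta^*\|^\alpha I .$$

**(W.2)** (Stability of the Hessian) There are constants $\gamma\ge0$, $c_3>0$, $\rho>0$ and a noise level $\varepsilon=\varepsilon(n,\delta)>0$ such that, on an event $\mathcal E$ of probability at least $1-\delta$,
$$\sup_{\theta\in\mathbb B(\theta^*,R)}\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|_{\rm op}\le c_3R^\gamma\varepsilon\qquad\text{for all }R\in(0,\rho).$$

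As in [1], the result is local: the algorithm starts in a ball on which both assumptions apply. We therefore take $r\le\rho$. By continuity, the bound in (W.2) then holds on $\mathcal E$ for all $R\in(0,r]$.

**Statistical rate of the iterates.** For $\alpha>\gamma$, define the statistical radius and the contraction factor by
$$r_n:=\left(\frac{2(\alpha+1)c_3\,\varepsilon}{c_1}\right)^{\frac1{\alpha-\gamma}},\qquad \kappa:=1-\frac{\eta c_1}{3(\alpha+1)c_2}.$$
We allow every step size with
$$0<\eta\le\frac{(\alpha+1)c_1}{2c_2}.\tag{1}$$
Since $c_1\le c_2$, such a step size gives $5/6\le\kappa<1$.

**Lemma 1.** *Suppose that (W.1) and (W.2) hold with $\alpha>\gamma$, that $\nabla f_n(\theta^*)=0$, and that $\eta$ satisfies (1). On the event $\mathcal E$, every $\theta$ with $r_n<\|\theta-\theta^*\|\le r$ satisfies $\lambda_n(\theta)>0$ and*
$$\|F_n(\theta)-\theta^*\|\le\kappa\|\theta-\theta^*\|.$$

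We prove the lemma in Appendix B.1. The main theorem follows by applying it until an iterate enters $\mathbb B(\theta^*,r_n)$.

**Theorem 1.** *Under the hypotheses of Lemma 1, the following holds with probability at least $1-\delta$. For every $\theta_n^0\in\mathbb B(\theta^*,r)$ and every integer $t\ge0$,*
$$\min_{0\le k\le t}\|\theta_n^k-\theta^*\|\le\max\{r_n,\ \kappa^t\|\theta_n^0-\theta^*\|\}.\tag{2}$$
*In particular,*
$$\min_{0\le k\le t}\|\theta_n^k-\theta^*\|\le C_2\,\varepsilon(n,\delta)^{\frac1{\alpha-\gamma}}\qquad\text{whenever }t\ge C_1\log\frac1{\varepsilon(n,\delta)},\tag{3}$$
*where*
$$C_1=\frac1{(\alpha-\gamma)\log(1/\kappa)},\qquad C_2=\max\left\{r,\ \left(\frac{2(\alpha+1)c_3}{c_1}\right)^{\frac1{\alpha-\gamma}}\right\}.$$

Appendix B.2 gives the proof. Once an iterate has entered $\mathbb B(\theta^*,r_n)$, the normalizer may vanish and later iterates may be undefined. The minimum is taken over the iterates that are defined, and the proof shows that these include all iterates up to that first entry.

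**On the hypotheses.** Theorem 1 of [1] asserts (3) under (W.1), (W.2) and $\nabla f_n(\theta^*)=0$, with three further conditions: $\alpha\ge\gamma+1$, $\eta\le c_1^2/(2c_2^2)$, and a lower bound on $n$. The first implies $\alpha>\gamma$. The second implies (1), because $c_1\le c_2$. The third is not needed here. Theorem 1 therefore contains that result, with the same probability and with constants that involve only $\eta$ and the constants of (W.1) and (W.2).

**On the choice of normalizer.** The only property of $\lambda_n$ used in the proof is
$$\lambda_{\min}(\nabla^2f_n(\theta))\le\lambda_n(\theta)\le\lambda_{\max}(\nabla^2f_n(\theta)).\tag{4}$$
Lemma 1 and Theorem 1 thus hold, with the same constants, for any normalizer satisfying (4), even one that changes between iterations. One such choice is $d^{-1}\operatorname{tr}\nabla^2f_n(\theta)$. Another is $v^\top\nabla^2f_n(\theta)v$ for an arbitrary unit vector $v$. In particular, neither power iteration nor a spectral gap is required.

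**Comparing to the population-to-sample argument.** The proof in [1] introduces the analogue $F$ of $F_n$ for the loss $f$, and has four stages.

1. An auxiliary convex function gives a lower bound on $f(\theta)-f(\theta^*)$ [1, Lemma 5].
2. This bound, convexity and an upper bound on $\|\nabla f\|$ show that $F$ contracts [1, Lemma 1].
3. Deviation bounds for the gradient and for the largest eigenvalue are combined to control the difference of quotients $F_n-F$ [1, Lemma 2].
4. The contraction is balanced against this difference. For this stage, [1] refers to the argument of [3, Theorem 2].

Our proof uses none of these stages. Stages 2 and 3 also integrate Hessians along the segment from $\theta^*$ to $\theta$, but they retain only upper bounds on norms. We keep the integral as a symmetric matrix. Its smallest eigenvalue then shows that the step makes progress, and its largest eigenvalue limits the overshoot.

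## 3 Examples

We illustrate Theorem 1 with the two singular models of [1]. In both, $\theta^*=0$, $\delta\le1/2$, and the normalizer may be any quantity satisfying (4). The two concentration bounds below are quoted from [1] and are used only in this section.

### 3.1 Generalized Linear Model

Fix an integer $p\ge2$. Let $Y_i=(X_i^\top\theta^*)^p+\xi_i$, with independent $X_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$. The least-squares losses are
$$f_n(\theta)=\frac1{2n}\sum_{i=1}^n\big(Y_i-(X_i^\top\theta)^p\big)^2,\qquad f(\theta)=\frac{\sigma^2+(2p-1)!!\,\|\theta\|^{2p}}2 .$$
Differentiation gives $\nabla f_n(0)=0$. It also gives (W.1) with $\alpha=2p-2$, $c_1=p\,(2p-1)!!$ and $c_2=(2p-1)c_1$.

Put $D:=\nabla^2f_n-\nabla^2f$ and $\varepsilon:=\sqrt{(d+\log(1/\delta))/n}$. By [1, Lemma 6], there are constants $C,C'$, depending on $p$ and $\sigma$, such that if $n\ge C(d\log(d/\delta))^{2p}$, then $\sup_{\|\theta\|\le1}\|D(\theta)\|_{\rm op}\le C'\varepsilon$ with probability at least $1-\delta$.

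The matrix $D$ is the sum of two homogeneous parts, of degrees $p-2$ and $2p-2$. At a unit vector $u$, each part is a fixed linear combination of $D(u)$ and $D(u/2)$. The same event therefore gives (W.2) with $\gamma=p-2$ and $\rho=1$.

By Theorem 1, NormGD started in the unit ball reaches the radius $\mathcal O(\varepsilon^{1/p})$ within $\mathcal O(\log(1/\varepsilon))$ iterations, for any fixed $\eta\le1/2$. With the same $c_1$ and $c_2$, the condition of [1] is $\eta\le1/(2(2p-1)^2)$. The normalized trace is
$$\frac1{nd}\sum_{i=1}^n\Big(p(2p-1)(X_i^\top\theta)^{2p-2}-p(p-1)Y_i(X_i^\top\theta)^{p-2}\Big)\|X_i\|^2 ,$$
which costs $\mathcal O(nd)$ operations, the same as a gradient.

### 3.2 Gaussian Mixture Model

We fit $\frac12\mathcal N(-\theta,I_d)+\frac12\mathcal N(\theta,I_d)$ to independent observations $X_i\sim\mathcal N(0,I_d)$. Up to a term free of $\theta$, the negative log-likelihood is
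$$f_n(\theta)=\frac{\|\theta\|^2}2-\frac1n\sum_{i=1}^n\log\cosh(X_i^\top\theta),$$
so $\nabla f_n(0)=0$.

We check (W.1) as in [1, Appendix D.1]. With $R=\|\theta\|$ and $Z\sim\mathcal N(0,1)$, each eigenvalue of $\nabla^2f(\theta)$ equals $\mathbb E[Z^2\tanh^2(RZ)]$ or $\mathbb E[\tanh^2(RZ)]$. Since $x^2-\frac23x^4\le\tanh^2x\le x^2$, these lie in $[3R^2-10R^4,\,3R^2]$ and $[R^2-2R^4,\,R^2]$, respectively. Hence (W.1) holds with $\alpha=2$, $r=1/2$, $c_1=1/2$ and $c_2=3$.

Put $\varepsilon:=\sqrt{d\log(1/\delta)/n}$. By [1, Lemma 7], there are constants $C,C'$ such that if $n\ge Cd\log(1/\delta)$, then $\sup_{\|\theta\|\le1/2}\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|_{\rm op}\le C'\varepsilon$ with probability at least $1-\delta$. This is (W.2) with $\gamma=0$.

By Theorem 1, NormGD started in $\mathbb B(0,1/2)$ reaches the radius $\mathcal O(\varepsilon^{1/2})$ within $\mathcal O(\log(1/\varepsilon))$ iterations, for any fixed $\eta\le1/4$. The normalized trace is $1-\frac1{nd}\sum_i\|X_i\|^2\operatorname{sech}^2(X_i^\top\theta)$, which again costs $\mathcal O(nd)$ operations.

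## 4 Conclusion

A NormGD step multiplies the error by $I-M$, where $M$ is a constant multiple of an averaged Hessian divided by a Hessian eigenvalue. Under homogeneity, both have order $\|\theta-\theta^*\|^\alpha$ until the noise reaches that order. Their ratio is therefore bounded above and below, which gives linear convergence down to the statistical radius. Like the theorem of [1], this argument requires all directions to share one exponent $\alpha$ and does not address inhomogeneous losses.

## Appendix A. Homogeneous Settings with All Fast Directions

The argument of Appendix B, with $\alpha=0$, also gives the rate of [1, Theorem 2] for locally strongly convex losses. In this setting $\nabla f(\theta^*)=0$, but $\nabla f_n(\theta^*)$ need not vanish.

**(S.1)** On $\mathbb B(\theta^*,r)$ we have $\bar c_1I\preceq\nabla^2f\preceq\bar c_2I$, where $0<\bar c_1\le\bar c_2$.

**(S.2)** With probability at least $1-\delta$, the bounds $\|\nabla f_n-\nabla f\|\le\bar c_3\varepsilon$ and $\|\nabla^2f_n-\nabla^2f\|_{\rm op}\le\bar c_4\varepsilon$ hold throughout $\mathbb B(\theta^*,r)$.

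**Theorem 2.** *Suppose that (S.1) and (S.2) hold and that $0<\eta\le\bar c_1/(2\bar c_2)$. Put $\bar\kappa:=1-\eta\bar c_1/(3\bar c_2)$ and $\bar r_n:=6\bar c_2\bar c_3\varepsilon/\bar c_1^2$. If $2\bar c_4\varepsilon\le\bar c_1$ and $\bar r_n\le r$, then with probability at least $1-\delta$, for all $\theta_n^0\in\mathbb B(\theta^*,r)$ and $t\ge0$,*
$$\|\theta_n^t-\theta^*\|\le\bar\kappa^tr+\bar r_n .$$

*Proof.* Work on the event in (S.2) and fix $\theta\in\mathbb B(\theta^*,r)$. Every sample Hessian on this ball has spectrum in $[\bar c_1/2,\,3\bar c_2/2]$. Hence the symmetric matrix
$$M:=\frac\eta{\lambda_n(\theta)}\int_0^1\nabla^2f_n(\theta^*+s(\theta-\theta^*))\,ds$$
has spectrum in $[1-\bar\kappa,\,3/2]$. Since $\bar\kappa\ge5/6$, we get $\|I-M\|_{\rm op}\le\bar\kappa$. The fundamental theorem of calculus gives
$$F_n(\theta)-\theta^*=(I-M)(\theta-\theta^*)-\frac\eta{\lambda_n(\theta)}\nabla f_n(\theta^*).$$
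The last term has norm at most $2\eta\bar c_3\varepsilon/\bar c_1=(1-\bar\kappa)\bar r_n$. Therefore
$$\|F_n(\theta)-\theta^*\|\le\bar\kappa\|\theta-\theta^*\|+(1-\bar\kappa)\bar r_n\le r .$$
The iterates thus stay in the ball, and the claim follows by induction on $t$. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Lemma 1

Let $R:=\|\theta-\theta^*\|$ and
$$H_n:=(\alpha+1)\int_0^1\nabla^2f_n(\theta^*+s(\theta-\theta^*))\,ds .$$
Define $H$ in the same way from $f$. Since $\nabla f_n(\theta^*)=0$, the fundamental theorem of calculus gives
$$\nabla f_n(\theta)=\frac{H_n(\theta-\theta^*)}{\alpha+1}.\tag{5}$$

Because $(\alpha+1)\int_0^1s^\alpha\,ds=1$, (W.1) places both $\nabla^2f(\theta)$ and $H$ between $c_1R^\alpha I$ and $c_2R^\alpha I$. By (W.2) at radius $R$, replacing $f$ with $f_n$ changes each of these two matrices, in operator norm, by at most
$$(\alpha+1)c_3\varepsilon R^\gamma=\tfrac12c_1r_n^{\alpha-\gamma}R^\gamma\le\tfrac12c_1R^\alpha .$$
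Hence $\lambda_n(\theta)$ and all eigenvalues of $H_n$ lie in the same interval,
$$\left[\tfrac12c_1R^\alpha,\ \tfrac32c_2R^\alpha\right].$$
In particular $\lambda_n(\theta)>0$, and the symmetric matrix $M:=\dfrac{\eta H_n}{(\alpha+1)\lambda_n(\theta)}$ has its eigenvalues in
$$\left[\frac{\eta c_1}{3(\alpha+1)c_2},\ \frac{3\eta c_2}{(\alpha+1)c_1}\right]\subseteq\left[1-\kappa,\ \tfrac32\right],$$
where the inclusion uses (1). Thus $\|I-M\|_{\rm op}\le\max\{\kappa,\frac12\}=\kappa$. By (5), $F_n(\theta)-\theta^*=(I-M)(\theta-\theta^*)$, which proves the lemma. ∎

### B.2 Proof of Theorem 1

Work on $\mathcal E$. As long as the iterates have not entered $\mathbb B(\theta^*,r_n)$, Lemma 1 shows that the next iterate is defined and that its error is at most $\kappa$ times the current one. In particular, it remains in $\mathbb B(\theta^*,r)$. So either $\|\theta_n^k-\theta^*\|\le r_n$ for some $k\le t$, or $\|\theta_n^t-\theta^*\|\le\kappa^t\|\theta_n^0-\theta^*\|$. This is (2).

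If $t\ge C_1\log(1/\varepsilon)$, then $\kappa^t\le\varepsilon^{1/(\alpha-\gamma)}$. Both terms in the maximum in (2) are then at most $C_2\,\varepsilon^{1/(\alpha-\gamma)}$, which is (3). ∎

## References

[1] T. Ren, J. Zhuo, S. Sanghavi and N. Ho. Improving computational complexity in statistical models with second-order information. arXiv:2202.04219, 2022.

[2] P. Akbarian, T. Ren, J. Zhuo, S. Sanghavi and N. Ho. Improving computational complexity in statistical models with local curvature information. *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235:696–719, 2024.

[3] N. Ho, K. Khamaru, R. Dwivedi, M. J. Wainwright, M. I. Jordan and B. Yu. Instability, computational efficiency and statistical accuracy. arXiv:2005.11411, 2020.

[4] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017.

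[5] B. T. Polyak. *Introduction to Optimization*. Optimization Software, New York, 1987.

[6] Y. Chi, Y. M. Lu and Y. Chen. Nonconvex optimization meets low-rank matrix factorization: An overview. *IEEE Transactions on Signal Processing*, 67(20):5239–5269, 2019.

[7] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. arXiv:1711.10467, 2017.

[8] T. Ren, F. Cui, A. Atsidakou, S. Sanghavi and N. Ho. Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810, 2021.

[9] N. Ho, T. Ren, S. Sanghavi, P. Sarkar and R. Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999, 2022.

[10] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *Mathematical Programming*, 2025. arXiv:2409.19791.

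[11] D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.
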